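# The Exact Margin for Time-Varying Input Delay: When Can Feedback Hold an Unstable Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked control, commands reach the plant after an unknown delay that changes with time. If the delay is unknown but constant, a suitable controller tolerates any prescribed bound on it. For a time-varying delay, the usual criteria are sufficient conditions for particular controllers. We ask for the largest delay that feedback of any kind can tolerate.

We answer this question for channels that preserve the order of commands. A plant with one unstable pole $p>0$ and delays in $[0,h]$ is stabilizable by state feedback if and only if $ph<2\ln 2$. In discrete time, a pole $\lambda>1$ with delays of at most $T$ steps is stabilizable if and only if $\lambda<1/(2^{T/(T+1)}-1)$. Above this value we also find the exact minimax rate of divergence. The impossibility results cover all causal controllers, including nonlinear ones that know every past delay. One step of the proofs resembles the Razumikhin-type instability analysis that Wang, Shen and Zhao developed for asynchronous gradient descent near saddle points.

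## 1 Introduction

The delay margin is a basic measure of the robustness of a feedback loop. Davison and Miller [2] posed the problem of finding the largest margin achievable for an unstable plant. For constant delays and linear time-invariant (LTI) controllers, Middleton and Miller [3] proved that a real unstable pole $p$ limits the margin to $2/p$, which is tight for the first-order plant. This limit belongs to the controller class: linear periodic controllers tolerate any prescribed range of constant delays [4].

On a network the delay is rarely constant, so learning its past values does not reveal its future. The small-gain test of Kao and Lincoln [6] then certifies delays up to $1/p$ for the first-order plant, but says nothing about larger ones. This leaves the following question.

> **What is the largest time-varying input delay under which some causal controller stabilizes an unstable plant?**

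We know of no exponentially unstable plant for which the exact value has been determined. We determine it for order-preserving delays.

One motivation comes from optimization. Wang, Shen and Zhao [1] observed that asynchronous gradient descent near a strict saddle is a delayed recursion with positive feedback. They showed by a Razumikhin argument that delays cannot remove its exponential growth. We find such a recursion in the *increments* of a plant that a controller is trying to hold at an unstable equilibrium. To stop their growth, the controller must overshoot. If the delay then drops to zero, the overshoot becomes a new error of the opposite sign. The margin is the delay at which the necessary overshoot equals the original error. Table 1 compares the results.

**Table 1.** Delay margins for $\dot x=px+u(t-\tau(t))$.

| Paper | Delay | Controllers | Margin | Exact |
|---|---|---|---|---|
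| Middleton and Miller [3] | Constant | LTI | $2/p$ | Yes |
| Miller and Davison [4] | Constant | Linear periodic | $\infty$ | Yes |
| Test of Kao and Lincoln [6] | Time-varying | LTI | $\ge 1/p$ | No |
| This paper | Time-varying, order-preserving | All causal | $(2\ln2)/p$ | Yes |

### 1.1 Our Contribution

- We prove that a real unstable pole $p$ of any linear plant rules out stabilization once $ph\ge2\ln2$. The proof uses a functional whose growth the channel can force, whatever the controller does.
- We give a sampled-data controller that attains this bound for every stabilizable plant with one unstable pole. It needs no acknowledgements and no knowledge of the delays.
- In discrete time we obtain the exact threshold for every delay bound, and the exact minimax growth rate above it.

### 1.2 Related Works

**Achievable delay margins:** Besides [2, 3, 4], Gaudette and Miller [5] achieve arbitrarily large gain and delay margins simultaneously. The monograph [7] develops small-gain bounds for LTI control, including time-varying delays. Recent work [8] handles large unknown constant delays for nilpotent plants, which have no exponentially growing mode.

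**Limits of feedback:** Xie and Guo [9] found the exact amount of Lipschitz uncertainty that arbitrary causal feedback can handle in a first-order system. We ask a question of the same type, with the uncertainty placed in the timing.

**Instability of time-delay systems:** The argument of [1], which builds on Mao's stability method [10], removes a geometric weight and compares the present value with a window of past values. Lemma 6 uses a similar device and monotonicity along the unstable direction, but no theorem of [1] is assumed. Our functional $\Phi$ is a standard projection onto a real characteristic root, closely related to Artstein's predictor [11]. The ratio argument in Lemma 6(ii) is classical in oscillation theory [12]. The word *capture*, for coming to rest, is taken from legged locomotion [13].

**Notation.** The letters $C,c>0$ and $\kappa\in(0,1)$ denote constants that may change from line to line. They never depend on the delay signal or on the initial state.

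## 2 Preliminaries on Control over a Delaying Channel

We study the plants

$$\dot x(t)=p\,x(t)+u(\pi(t)),\qquad p>0, \tag{1}$$

$$x_{t+1}=\lambda x_t+u_{\pi(t)},\qquad \lambda>1. \tag{2}$$

Here $\pi(t)=t-\tau(t)$ is the time at which the command now being applied was issued. We take $u=0$ at negative times. Any other initial input history reduces to this one by first sending zero for one full delay.

**Assumption 1.** The schedule $\pi$ is nondecreasing. In (1), $t-h\le\pi(t)\le t$ with $h>0$. In (2), $\pi(t)\in\{t-T,\dots,t\}$ with $T\ge1$.

Thus the actuator never returns to an older command. This holds for a first-in-first-out link, and for an actuator that discards packets arriving out of order. The delay may jump down, and $\dot\tau\le1$ wherever it is differentiable.

**Definition 1.** A *causal controller* assigns an input $u$ to each initial state and schedule, in such a way that $u$ up to and including time $t$ depends only on the initial state and on $\pi$ strictly before $t$. In continuous time, $u$ must be Borel and locally bounded.

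The controller *stabilizes* the plant if $x$ and $u$ tend to zero for every initial state and schedule. It stabilizes *exponentially* if $|x(t)|+|u(t)|\le C\kappa^t|x(0)|$.

This definition includes every well-posed deterministic state or output feedback. The controllers we construct use only samples of the state.

In (2), put $\alpha=\lambda-1$ and $y_t=-u_t/\alpha$. The *command* $y_t$ is then the equilibrium associated with the input $u_t$. To cover the sampled version of (1) as well, we design controllers for the more general system

$$x_{t+1}=x_t+\alpha(x_t-v_t),\qquad v_t\in\operatorname{conv}\{y_j:j\in S_t\}. \tag{3}$$

The sets $S_t\subseteq\{t-T,\dots,t\}$ are nonempty, unknown to the controller, and satisfy $\max S_t\le\min S_{t+1}$. Plant (2) is the case $S_t=\{\pi(t)\}$.

## 3 The Exact Delay Margin

Set

$$\lambda_T=\frac{1}{2^{T/(T+1)}-1},\qquad g(z)=\frac{(\lambda-z)z^T}{\alpha},\qquad z_*=\frac{\lambda T}{T+1}.$$

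All results are under Assumption 1.

**Theorem 1.** *Plant (1) is stabilizable by a causal controller if and only if*
$$ph<2\ln2 .$$
*In that case a sampled-data state feedback stabilizes it exponentially. If $ph>2\ln2$ and $x(0)\ne0$, then for every causal controller some schedule makes $(x,u)$ unbounded.*

**Theorem 2.** *Plant (2) is stabilizable by a causal controller if and only if $\lambda<\lambda_T$. In that case a state feedback exponentially stabilizes the more general system (3).*

**Corollary 3.** *Consider $\dot x=\mathbf Ax+\mathbf Bu(\pi(t))$.*

*(a) If $\mathbf A$ has a real eigenvalue $p$ with $ph\ge2\ln2$, no causal controller stabilizes the plant.*

*(b) Suppose that in some basis $\mathbf A=\operatorname{diag}(p_1,\dots,p_r,\mathbf A_s)$, with all $p_i>0$ and $\mathbf A_s$ Hurwitz, and that the first $r$ rows of $\mathbf B$ are linearly independent. Then the plant is stabilizable if and only if $h\max_ip_i<2\ln2$.*

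**Remark 3.1.** For $r=1$, the rank condition is ordinary stabilizability. For example, the linearized inverted pendulum $\ddot\theta=\omega^2\theta+u$ has margin exactly $(2\ln2)/\omega$. The first discrete thresholds are $\lambda_1=1+\sqrt2$ and $\lambda_2\approx1.702$.

**Remark 3.2.** The impossibility results remain true if commands may be applied out of order. For $T=1$ every schedule preserves order, so Theorem 2 is then exact for arbitrary delays. We do not determine the margin for other channels that reorder commands. Our controllers assume exact state measurements and no disturbance.

## 4 Exponential Instability above the Threshold

Write $y_t=x_t+d_t$, and call $d_t$ the *overshoot*. When $\pi(t)\ge0$, the increments $\Delta_t=x_{t+1}-x_t$ of (2) satisfy

$$\Delta_t=\alpha\sum_{j=\pi(t)}^{t-1}\Delta_j-\alpha\,d_{\pi(t)} .$$

This is a delayed recursion with positive feedback, as in [1], forced by the overshoot. Under the maximal delay, its unstable root is the solution $z>1$ of $g(z)=1$, when there is one.

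To follow this mode, define for a number $z>1$ and a sequence $\hat y$

$$\Phi_t=x_t-\alpha\sum_{i=1}^{T}z^{\,i-T-1}\,\hat y_{t-i}. \tag{4}$$

**Theorem 4.** *Let $\lambda\ge\lambda_T$. Then $g(z)=1$ has a unique root $z\in(1,\lambda)$, and*
$$\gamma=\frac{\lambda z}{2\lambda-z}$$
*satisfies $\gamma\ge1$, with equality only when $\lambda=\lambda_T$.*

*(a) For every causal controller of (2) and every $x_0$, some schedule gives*
$$\max_{t\le j\le t+T}|x_j|\ge c\,\gamma^t|x_0|\qquad\text{for all }t\ge0.$$

*(b) If $\lambda>\lambda_T$, some state feedback gives $|x_t|+|u_t|\le C\gamma^t|x_0|$ for every schedule.*

For (a), the channel needs only two moves. It can *hold* the oldest permitted command, or *flush* by applying the newest one. A fixed linear combination of the two resulting values of $\Phi_{t+1}$ equals $z\Phi_t$, whatever the new command is. One of the two moves therefore multiplies $|\Phi|$ by at least $\gamma$.

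## 5 Stabilization below the Threshold

### 5.1 Braking Phases

In (3), a command $y_j$ is *pending* at time $t$ if
$$\max(t-T,\max S_{t-1})\le j\le t-1,$$
where $S_{-1}=\{-T\}$. Among the commands issued before $t$, only pending ones can still be applied.

**Definition 2.** The state at time $t$ is *rising with edge $\ell$* if $\ell<x_t$ and all pending commands lie in $[\ell,x_t]$. It is *falling with edge $\ell$* if $\ell>x_t$ and they all lie in $[x_t,\ell]$. Its *size* is $R=|x_t-\ell|$.

The controller will always know the edge. System (3) is invariant under time shifts, and under applying the same invertible affine map to states and commands. We can therefore normalize any rising or falling state to a rising state with $t=0$, $x_0=0$ and $\ell=-1$.

> **Algorithm 1: One braking phase, in normalized coordinates**
>
> **Input:** Gain $k\ge0$ and offset $d>0$.
>
> At each time $t=0,1,\dots$, send $y_t=kx_t+d$ and observe $x_{t+1}$.
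>
> Stop at the first index $n$ with $x_{n+1}<x_n$.

**Lemma 5.** *Start from the normalized state, and let $n\le\infty$ be the first index with $x_{n+1}<x_n$. Suppose that $0\le y_0\le y_1\le\cdots$ up to time $n$, as in Algorithm 1. Put $\hat y_j=-1$ for $j<0$ and $\hat y_j=y_j$ otherwise. Then for $t\le n$,*

$$x_{t+1}\le\lambda x_t-\alpha\hat y_{t-T},\qquad 0\le x_t\le\lambda^t . \tag{5}$$

*If $n<\infty$, the state at time $n+1$ is falling, with edge $y_n$ and size $R'\le\lambda(y_n-x_n)$.*

Order preservation enters here. A reversal of the motion shows that the commands which were driving it can no longer be applied.

The next lemma is the Razumikhin step.

**Lemma 6.** *Algorithm 1 stops within a number of steps bounded independently of the schedule in each of the following cases:*

*(i) $k=g(z)$ and $d>z^T-1$, where $z>1$ and $z_*\le z\le\lambda$;*

*(ii) $k>g(z_*)$ and $d>0$.*

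We call such a pair $(k,d)$ *admissible*. By Lemma 5, the states, commands and final size of an admissible phase are bounded by a constant depending on $(k,d)$.

### 5.2 Coming to Rest and Steering

A *capture rule* is a feedback that, started at time $0$ from a rising or falling state of size $R$, guarantees a limit $x_\infty$ with

$$|x_t-x_\infty|+|y_t-x_\infty|\le C\kappa^tR\qquad(t\ge0).$$

An admissible phase followed by a capture rule is again a capture rule.

**Lemma 7.** *If $\lambda<\lambda_T$, repeating one suitable admissible phase is a capture rule.*

Capture alone does not stabilize the origin, because the schedule influences where the plant stops. The controller must also be able to move the resting point in a chosen direction. This turns out to be possible under the same condition.

**Lemma 8.** *If $\lambda<\lambda_T$, there are $\delta>0$ and a capture rule for falling states that guarantees*
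$$x_\infty\le\ell-\delta R.$$
*The rule consists of finitely many admissible phases followed by the rule of Lemma 7.*

The stabilizing controller repeatedly starts a small motion toward the origin and then stops it with this rule.

## 6 Conclusion

For order-preserving input delays, an unstable pole $p$ limits every causal controller to the margin $(2\ln2)/p$. This margin is attained when the pole is the only unstable mode. Both directions rest on the positive feedback that delay creates in the increments of the state. Exact margins remain open for complex poles, for several unstable poles sharing one input, and for channels that reorder commands.

## Broader Impact

The results are mathematical, and we foresee no direct societal effect.

# Supplementary Material

## A Auxiliary Lemmas

Put $z_0=2^{1/(T+1)}$. Call $z,z'>1$ *conjugate* if $z^{-(T+1)}+(z')^{-(T+1)}=1$.

**Lemma 9.**

*(a) We have $g(1)=1$ and $g(\lambda)=0$. The function $g$ increases strictly on $(0,z_*]$ and decreases strictly afterwards. Moreover,*
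$$\sigma(z)=\frac{1-g(z)}{z^{T+1}-1}$$
*is increasing on $(1,\infty)$.*

*(b) $\lambda(z^T-1)=z^{T+1}-1+\alpha(g(z)-1)$.*

*(c) $\alpha(g(z_0)-1)=\lambda/\lambda_T-1$.*

*(d) If $\lambda<\lambda_T$ and $z,z'$ are conjugate, then $g(z)-1<\sigma(z')$.*

**Proof.** Parts (b) and (c) are direct substitutions, and the monotonicity of $g$ follows by differentiation. As a function of $w=z^{T+1}$, $g=(\lambda w^{T/(T+1)}-w)/\alpha$ is concave. Since $-\sigma$ is the slope of its chord from $w=1$, $\sigma$ is increasing.

For (d), let $w=z^{T+1}$ and $w'=(z')^{T+1}$. The power mean inequality gives
$$\frac1z+\frac1{z'}\le2^{T/(T+1)}=1+\frac1{\lambda_T}<1+\frac1\lambda .$$
Hence
$$\frac{g(z)}{w}+\frac{g(z')}{w'}=\frac{\lambda(1/z+1/z')-2}{\alpha}<1=\frac1w+\frac1{w'} .$$
Rearranging and using $w/w'=1/(w'-1)$ proves (d). ∎

**Lemma 10.** *For any sequences $x$ and $\hat y$, the functional (4) satisfies*

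$$\Phi_{t+1}-z\Phi_t=\big(x_{t+1}-\lambda x_t+\alpha\hat y_{t-T}\big)+\alpha z^{-T}\big(g(z)x_t-\hat y_t\big). \tag{6}$$

*The weights in (4) sum to $\alpha(1-z^{-T})/(z-1)$. If $g(z)=1$, then $\alpha z^{-T}=\lambda-z$ and this sum is $1$.*

**Proof.** The sums telescope to give
$$\Phi_{t+1}-z\Phi_t=x_{t+1}-zx_t+\alpha\hat y_{t-T}-\alpha z^{-T}\hat y_t.$$
Now use $\lambda-z=\alpha z^{-T}g(z)$. The weights form a geometric series. ∎

## B Proof of Theorem 1 and Corollary 3

Put $y=-u/p$, so that $\dot x=p\,(x-y(\pi(t)))$.

**Sufficiency.** Suppose $ph<2\ln2$. Since $T\ln\lambda_T\to2\ln2$, we can choose $T$ with $\lambda:=e^{ph/T}<\lambda_T$.

Sample with period $h/T$, and keep $y$ equal to a constant $y_j$ on $[jh/T,(j+1)h/T)$. By variation of constants, the samples of $x$ satisfy (3) with
$$S_j=\big\{\lfloor T\pi(t)/h\rfloor:\ jh/T\le t<(j+1)h/T\big\}.$$
Indeed, $v_j$ is the average of $y(\pi(jh/T+r))$ under the probability density $pe^{p(h/T-r)}/\alpha$ on $[0,h/T)$. Assumption 1 gives the required properties of $S_j$.

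By Theorem 2, the samples and the commands decay exponentially. Variation of constants gives the same bound between samples.

**Necessity.** Suppose $ph\ge2\ln2$ and $x(0)\ne0$. The function $s\mapsto p(1-e^{-sh})-s$ is nonnegative at $p/2$ and negative at $p$. It therefore has a root $s\in[p/2,p)$. Put $\rho=s/(p-s)$. Then $\rho\ge1$, and $\rho>1$ if $ph>2\ln2$.

Assume that a causal controller keeps $(x,u)$ bounded on each schedule, and write $d=y-x$. We construct a schedule and times $t_i\to\infty$ with
$$|d(t_i)|\ge c\rho^i|x(0)|\qquad(i\ge1). \tag{7}$$
This rules out stabilization, and it contradicts boundedness when $\rho>1$.

The schedule is built in stages.

- Stage $0$ starts at $t_0=0$, uses $\pi(t)=t-h$, and has $\ell_0=0$.
- Stage $i\ge1$ starts at $t_i$, uses $\pi(t)=\max(t-h,t_i)$, and has $\ell_i=y(t_i)$.

Put $e_i=x(t_i)-\ell_i$, so that $e_0=x(0)$ and $|e_i|=|d(t_i)|$ for $i\ge1$.

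To choose $t_{i+1}$, consider the schedule in which stage $i$ lasts forever. Let $\hat y$ equal $\ell_i$ before $t_i$ and $y$ from $t_i$ on. For $t\ge t_i$, set
$$\Phi(t)=x(t)-p\int_0^he^{-sr}\,\hat y(t-h+r)\,dr .$$
The equation for $s$ gives $\Phi(t_i)=e_i$ and $pe^{-sh}=p-s$. Since $\dot x=p(x-\hat y(t-h))$, differentiation gives
$$\dot\Phi=s\Phi-(p-s)d$$
almost everywhere. As $\Phi$ is bounded, $e_i=(p-s)\int_0^\infty e^{-sr}d(t_i+r)\,dr$. Hence
$$\int_0^\infty se^{-sr}\,|d(t_i+r)|\,dr\ge\rho|e_i| .$$

Let $\omega=e^{-s}$. For any $\varepsilon\in(0,1)$, at least one of the following holds:

- *Long step:* some $r>1$ has $|d(t_i+r)|\ge(1-\varepsilon)\rho|e_i|$.
- *Short step:* some $r\in(0,1]$ has $|d(t_i+r)|\ge(1+\omega\varepsilon)\rho|e_i|$.

Otherwise the integral would be at most
$$\big[\omega(1-\varepsilon)+(1-\omega)(1+\omega\varepsilon)\big]\rho|e_i|=(1-\omega^2\varepsilon)\rho|e_i|,$$
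which is impossible because $e_i\neq0$ by induction.

Take $\varepsilon=2^{-j-1}$, where $j$ is the number of long steps made so far, and set $t_{i+1}=t_i+r$. By causality, changing the schedule from $t_{i+1}$ on does not change $x$ or $y$ on $[0,t_{i+1}]$.

Suppose that the $t_i$ converge to a finite limit. Extend the schedule by $\pi(t)=t$ from that limit on. Only finitely many steps are long, so $\varepsilon$ is eventually constant and $|d(t_i)|\to\infty$. This contradicts local boundedness.

Thus $t_i\to\infty$, and (7) holds with $c=\prod_{j\ge0}(1-2^{-j-1})>0$. ∎

**Proof of Corollary 3.** For (a), let $w$ be a real left eigenvector for $p$, and choose $x(0)$ with $w^\top x(0)\ne0$. Then $w^\top x$ satisfies (1) with the causal input $w^\top\mathbf Bu$, so the necessity argument applies.

For (b), necessity follows from (a). Conversely, a right inverse of the first $r$ rows of $\mathbf B$ lets us run the scalar controller of Theorem 1 on each unstable coordinate. The remaining coordinates form a Hurwitz system with an exponentially decaying input. ∎

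## C Proof of Theorem 2

Necessity follows from Theorem 4(a). Let $\lambda<\lambda_T$, take $\delta$ from Lemma 8, and fix an integer $n\ge0$ with $\delta\lambda^n\ge6$. Let $\varepsilon\in(0,1/4]$ be chosen below, and put $\eta=\varepsilon\lambda^{-T}/2$.

Call a state *$m$-quiet* if $|x_t|\le m$ and every pending command is within $\eta m$ of $x_t$. We describe a round of fixed length that turns an $m$-quiet state into a $(1-\varepsilon)m$-quiet one. By symmetry, assume that the round starts at time $0$ from $x\ge0$.

First send the constant command $\ell=x+\varepsilon m$ for $T+n$ steps. During the first $T$ steps, $v_t\in[x-\eta m,\,x+\varepsilon m]$. Therefore
$$-(\lambda^T-1)\varepsilon m\le x_T-x\le(\lambda^T-1)\eta m,$$
and so $\varepsilon m/2\le\ell-x_T\le\lambda^T\varepsilon m$.

During the next $n$ steps, $v_t=\ell$. The state at time $T+n$ is thus falling, with edge $\ell$ and size
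$$\lambda^n\varepsilon m/2\le R\le\lambda^{T+n}\varepsilon m.$$

Now run the rule of Lemma 8. If it ran forever, under any continuation of the schedule, its limit would satisfy
$$x_\infty\le\ell-\delta R\le x-2\varepsilon m\le(1-2\varepsilon)m .$$
All states and commands of the round, and also $x_\infty$, lie within $C_1\varepsilon m$ of $x$, where $C_1$ does not depend on $\varepsilon$. Choose $\varepsilon\le1/(2C_1)$. Then $x_\infty\ge-m/2$, and hence $|x_\infty|\le(1-2\varepsilon)m$.

After a fixed number of steps, the state and the last $T$ commands are within $(1-\varepsilon)\eta m/2$ of $x_\infty$. End the round there. The state is now $(1-\varepsilon)m$-quiet.

If $x_0\neq0$, the initial state is $m_0$-quiet with $m_0=|x_0|/\eta$. Running rounds with $m=(1-\varepsilon)^jm_0$, for $j=0,1,\dots$, gives exponential stability. If $x_0=0$, send zero. ∎

## D Proof of Lemma 8

Consider the capture rules made of finitely many admissible phases followed by the rule of Lemma 7. Let $a\in[-\infty,\infty)$ be the infimum of the numbers $a'$ for which such a rule guarantees $x_\infty\le\ell+a'R$ from every falling state. We must show that $a<0$.

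Suppose instead that $a\ge0$, and put $P=1+\lambda a\ge1$. By Lemma 9(a), there is $z_1\in(\max(1,z_*),\lambda]$ with $g(z_1)=1-1/P$. Put
$$Q=P\,(z_1^{T+1}-1)=1/\sigma(z_1)>0 .$$

**Step 1: rising states.** From the normalized rising state, run a phase with $k=g(z_1)$ and $d>z_1^T-1$. Follow it by a rule for falling states with constant $a'>a$. By Lemma 5 and $a\ge0$,
$$x_\infty\le y_n+\lambda a\,(y_n-x_n)+(a'-a)R'=Pd+(a'-a)R' .$$
For fixed $d$, the size $R'$ is bounded, so the last term can be made as small as we wish.

The normalized edge is $-1$. Hence, for every $b'>b:=1+P(z_1^T-1)$, some rule guarantees $x_\infty\le\ell+b'R$ from rising states. By Lemma 9(b),
$$\lambda b=\lambda+Q+\alpha P\,(g(z_1)-1)=1+Q .$$

**Step 2: falling states.** Take a falling state with $x_0=0$ and $\ell=1$. Run the reflected phase $y_t=kx_t-d$, where $(k,d)$ is admissible and $k\le1+1/Q$. It ends with $x_n\le0$, in a rising state with edge $y_n$ and size $R'\le\lambda(x_n-y_n)$.

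Follow it by a rule from Step 1. Then
$$\begin{aligned}x_\infty&\le y_n+(1+Q)(x_n-y_n)+(b'-b)R'\\&=(1+Q-Qk)\,x_n+Qd+(b'-b)R' .\end{aligned}$$
The first term of the last line is nonpositive, and $R'$ is bounded. Letting $b'\downarrow b$ gives
$$a\le Qd-1\qquad\text{for all admissible }(k,d)\text{ with }k\le1+1/Q. \tag{8}$$

**Step 3: choice of the phase.** Let $\bar z$ be conjugate to $z_1$, so that $Q(\bar z^{\,T+1}-1)=P$. Every $z\ge\bar z$ has a conjugate $z'\le z_1$. By Lemma 9(d) and (a),
$$g(z)-1<\sigma(z')\le\sigma(z_1)=1/Q\qquad(z\ge\bar z). \tag{9}$$

If $z_*\ge\bar z$, then (9) and Lemma 6(ii) show that $(1+1/Q,\,d)$ is admissible for every $d>0$. Now (8) gives $a\le-1$, a contradiction.

If $z_*<\bar z$, then (9) and continuity give $z\in(\max(1,z_*),\bar z)$ with $g(z)\le1+1/Q$. Replacing $z$ by $\min(z,\lambda)$ preserves these properties. By Lemma 6(i) and (8), $a\le Q(z^T-1)-1$. Lemma 9(b) then gives
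$$\begin{aligned}P&\le\lambda Q(z^T-1)-\alpha\\&=Q(z^{T+1}-1)+\alpha Q\,(g(z)-1)-\alpha\\&\le Q(z^{T+1}-1)\\&<Q(\bar z^{\,T+1}-1)=P .\end{aligned}$$
This is again a contradiction, so $a<0$. ∎

## E Proof of Lemma 7

By Lemma 9(c), $g(z_0)<1=g(1)$. Since $z_0>1$, this forces $z_0>z_*$. Choose $z\in(\max(1,z_*),z_0)$ with $g(z)\le1$, and replace it by $\min(z,\lambda)$. By Lemma 9(b),
$$\lambda(z^T-1)\le z^{T+1}-1<1 .$$

Take $k=g(z)$ and $d\in(z^T-1,\,1/\lambda)$. This pair is admissible. Since $k\le1$ and $x_n\ge0$, Lemma 5 gives $R'\le\lambda d<1$.

Repeat the phase, normalizing each time. The sizes decrease geometrically and the phases have bounded length. During each phase, the states and commands stay within a constant times its initial size of its starting point. Summing the geometric series proves the capture estimate. ∎

## F Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** The sequence $\hat y$ is nondecreasing up to time $n$, and every command that is applied satisfies $y_j\ge\hat y_j$. Hence $v_t\ge\hat y_{t-T}$, which is the first inequality in (5). It implies $x_{t+1}+1\le\lambda(x_t+1)$. Together with $0=x_0\le x_1\le\dots\le x_t$, this gives the second.

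Let $n<\infty$. Then $v_n>x_n$, so $y_j>x_n\ge0$ for some $j\in S_n$. The commands pending at time $0$ are at most $0$, so $j\ge0$.

Every command pending at time $n+1$ has its index in $[j,n]$. Its value therefore lies in $(x_n,y_n]\subset(x_{n+1},y_n]$. Finally, $v_n\le y_n$ gives
$$R'=y_n-\lambda x_n+\alpha v_n\le\lambda(y_n-x_n). \qquad∎$$

**Proof of Lemma 6.** Both cases use the same observation. Suppose a nonnegative sequence satisfies
$$W_t\le\max_{1\le i\le T}W_{t-i}-c' \tag{10}$$
on an interval of times, with $c'>0$. Its maximum over successive blocks of $T$ terms then falls by at least $c'$. The length of the interval is therefore bounded in terms of $T$, $c'$ and the maximum over the initial window.

*Case (i).* Use (4) with the sequence $\hat y$ of Lemma 5. By (5) and (6),
$$\Phi_{t+1}\le z\Phi_t-\alpha z^{-T}d\qquad(t\le n).$$
The map on the right has the fixed point $\bar\Phi=\alpha z^{-T}d/(z-1)$. Since $d>z^T-1$,
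$$c:=\bar\Phi-\Phi_0=\frac{\alpha z^{-T}(d-z^T+1)}{z-1}>0 .$$
Thus $\Phi_t\le\bar\Phi-cz^t$ for $t\le n$.

Put $W_t=z^{-t}x_t$, so that $0\le W_t\le\lambda^t$. For $T\le t\le n$, substituting $\hat y_j=g(z)x_j+d$ in (4) gives
$$W_t\le\frac{\lambda-z}{z}\sum_{i=1}^TW_{t-i}-c+Cz^{-t}.$$
The condition $z_*\le z\le\lambda$ means that $0\le(\lambda-z)/z\le1/T$. Hence (10) holds with $c'=c/2$ from a fixed time up to $n$, and $n$ is bounded.

*Case (ii).* Here $k>g(z_*)\ge1$. Put $\xi_t=x_t+d/(k-1)$, which is positive for $t\le n$. For $T\le t<n$, (5) becomes
$$\xi_{t+1}\le\lambda\xi_t-\alpha k\,\xi_{t-T}.$$
The ratios $W_t=\xi_{t+1}/\xi_t$ therefore lie in $[1,\lambda]$ for these $t$.

For $2T\le t<n$, let $r=\max_{1\le i\le T}W_{t-i}$. Then $\xi_{t-T}\ge r^{-T}\xi_t$, so
$$W_t\le\lambda-\alpha kr^{-T}=r-\alpha r^{-T}\big(k-g(r)\big)\le r-\alpha\lambda^{-T}\big(k-g(z_*)\big).$$
This is (10), so $n$ is bounded. ∎

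## G Proof of Theorem 4

By Lemma 9(a) and (c), $g=1$ has a unique root $z>1$. It lies in $[z_0,\lambda)$, and it equals $z_0$ only when $\lambda=\lambda_T$. Since $z^T-1=(z-1)/(\lambda-z)$, Lemma 9(b) gives
$$\frac{\lambda(z-1)}{\lambda-z}=z^{T+1}-1\ge1 .$$
This inequality is equivalent to $\gamma\ge1$, with the same case of equality.

**(a)** We construct the schedule step by step. Let $f$ be the time of the latest flush, with $f=-1$ initially. Define $\Phi_t$ by (4), using $\hat y_j=y_{\max(j,f)}$ with the value of $f$ before step $t$. Then $\Phi_0=x_0$.

The schedule before $t$ determines $y_t$, and hence $d_t=y_t-x_t$. Both of the following choices respect Assumption 1.

- *Hold:* set $\pi(t)=\max(t-T,f)$. By (6),
$$\Phi_{t+1}^{\rm hold}=z\Phi_t-(\lambda-z)d_t.$$
- *Flush:* set $\pi(t)=t$ and $f=t$. The weights in (4) sum to one, so
$$\Phi_{t+1}^{\rm flush}=x_{t+1}-y_t=-\lambda d_t.$$

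It follows that
$$z\Phi_t=\Phi_{t+1}^{\rm hold}-\frac{\lambda-z}{\lambda}\,\Phi_{t+1}^{\rm flush}.$$
Choosing the move with the larger absolute value gives $|\Phi_{t+1}|\ge\gamma|\Phi_t|$. Thus $|\Phi_t|$ is nondecreasing and at least $\gamma^t|x_0|$.

It remains to bound $\Phi_t$ by the states. If a flush occurs at some $j\in[t,t+T-1]$, then
$$|\Phi_t|\le|\Phi_{j+1}|=\lambda|d_j|=\frac\lambda\alpha\,|x_{j+1}-x_j|.$$
Otherwise $\alpha\hat y_{j-T}=\lambda x_j-x_{j+1}$ for all these $j$, so $\Phi_t$ is a fixed linear combination of $x_t,\dots,x_{t+T}$. In both cases $|\Phi_t|\le C\max_{t\le j\le t+T}|x_j|$.

**(b)** If $x_0=0$, send zero. Otherwise put $M_t=\gamma^t|x_0|$ and $d_t=M_{t+1}/\lambda$. Send $y_t=x_t+d_t$ in rising phases and $y_t=x_t-d_t$ in falling phases, and switch at each reversal of the motion.

The initial state has edge $0$ and size $M_0$. Since $d_t$ increases, Lemma 5 applies to every phase. A phase that stops at index $n$ leaves a state of size at most $\lambda d_n=M_{n+1}$. So every phase starting at a time $t$ has size at most $M_t$.

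Consider a rising phase; the falling case is symmetric. Let $\hat y$ equal the edge before the phase starts and $y$ afterwards. At the start, $\Phi_t$ equals the size, so $\Phi_t\le M_t$. By (5) and (6), this bound propagates:
$$\Phi_{t+1}\le zM_t-(\lambda-z)\frac{\gamma M_t}{\lambda}=M_{t+1}.$$

Now $\Phi_t$ is an average, with fixed positive weights, of the numbers $x_t-\hat y_{t-i}$, and each of them is at least $-d_t$. Hence $x_t-\hat y_{t-T}\le CM_t$. Since $\hat y_{t-T}\le v_t\le y_t$,
$$-\alpha d_t\le x_{t+1}-x_t\le\alpha(x_t-\hat y_{t-T})\le CM_t .$$
Summing over $t$ and using $\gamma>1$ gives $|x_t|+|y_t|\le C\gamma^t|x_0|$. ∎
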